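\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\RSE}{RSE}

\title{On the limits of residual-based Kaczmarz methods for Gaussian
matrix equations: the cyclic order is nearly optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound what any row selection rule can achieve in the Kaczmarz method for
$AX=B$. Let $A$ be an $m\times n$ Gaussian matrix with $m/n\to\alpha$, and let
the stable rank of the solution tend to infinity, however slowly. We prove that
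the error after $tn$ steps obeys a law of large numbers uniformly over all
sequences of rows. Hence residual information gives no asymptotic advantage over
a schedule fixed in advance. We then represent the error by a random stack and
obtain an explicit lower bound for every schedule. For square matrices, the best
possible relative squared error is asymptotic to $1/(2\sqrt{\pi t})$, and the
cyclic order attains it. For rectangular matrices, no rule improves the
convergence exponent of the cyclic order by $2\%$ if $1/2\le\alpha\le2$, or by
$16\%$ if $\alpha\ge0.03$. Lower bounds for extended Kaczmarz methods follow.
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns row-action methods for the matrix equation
\begin{equation}\label{eq:main}
AX=B,\qquad A\in\R^{m\times n},\quad B\in\R^{m\times p},
\end{equation}
with target solution $X_*=A^+B$. A Kaczmarz step selects one row of $A$ and
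projects all $p$ columns of the iterate onto the corresponding hyperplanes. We ask
how much can be gained by selecting the rows well.

Kaczmarz \cite{K} took the rows cyclically. Strohmer and Vershynin \cite{SV}
sampled them at random, and Zouzias and Freris \cite{ZF} added a column iteration
to the randomized method to handle inconsistent systems. Many later rules favor
rows with large residuals \cite{Nutini,BW,GMMN,St,HM}. Bao, Li, Xing, Li and Wang
\cite{Bao} recently applied residual-proportional sampling to \eqref{eq:main} in
their extended method DREK. On full-rank Gaussian matrices with
$3/5\le m/n\le5/3$ and $p=\min(m,n)$, they report iteration counts smaller by
factors between $2.0$ and $2.4$ than those of the randomized extended method.
Their convergence bound shows no such gain. It also leaves open whether a better
rule could gain much more.

The available sharp results treat particular orders. For the cyclic method,
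worst-case bounds are given in \cite{OZ,YD}. Recht and R\'e \cite{RR} compared
sampling with and without replacement. For random rows, Beenakker \cite{Be}
studied the singular values of a product of independent projections, which
corresponds to one sweep. The closest work is that of De Sa, Ahle, Bulatov and
R\'e \cite{DABR}. They analyze repeated sweeps in a fixed order when $m/n$
converges, and obtain the decay $1/(2\sqrt{\pi t})$ after $t$ sweeps in the square
case. For arbitrary orders there are the rank bound and Gao's union bound for
projections \cite{Gao}. For an isotropic error and $tn$ steps they give the lower
bounds $1-t$ and $1-4t$, which are vacuous after $n$ steps.

Motivated by the experiments in \cite{Bao}, we treat all selection rules at once,
including rules that know the solution and plan the whole run. For Gaussian $A$
and many right-hand sides, we prove the following.
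\begin{enumerate}
\item The best sequence of rows in hindsight is asymptotically no better than a
sequence chosen without looking at $A$ or $B$ (Theorem~\ref{thm1}).
\item Every sequence obeys an explicit lower bound (Theorem~\ref{thm1}). If
$m/n\to\alpha\ge1$, the relative squared error after $tn$ steps is asymptotically
at least
\[
\max\Big\{e^{-t},\ \E\Big(1-\frac{\alpha N}{2t}\Big)_+\Big\},
\qquad N\sim\text{Poisson}(2t).
\]
\item As $t\to\infty$, the cyclic order matches the bound for square matrices,
including the constant. It nearly matches the exponent for rectangular matrices
(Theorem~\ref{thm2}).
\end{enumerate}
The proof identifies the normalized trace of a product of Kaczmarz projections
with the probability that a random stack is empty. The stack is a probabilistic
form of Voiculescu's free product representation \cite{VDN}, but no free
probability is needed below. The lower bound comes from extending the ballot
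theorem \cite{Tak}, as an inequality, from cyclic words to arbitrary words.

We use the following notation. The spectral and Frobenius norms are
$\|\cdot\|_2$ and $\|\cdot\|_F$, and $\sr(X)=\|X\|_F^2/\|X\|_2^2$ is the stable
rank. Put $a_i=A_{i,:}^T/\|A_{i,:}\|_2$ and $P_i=I-a_ia_i^T$. For a set $S$ of
indices, $Q_S$ is the orthogonal projector onto the span of $\{a_i:i\in S\}$, and
$P_S=I-Q_S$. A \emph{word} $\omega=i_1\cdots i_k$ is a sequence of letters from
$\{1,\dots,m\}$. Its length is $|\omega|$, its reversal is $\bar\omega$, and its
\emph{multiplicity} is the largest number of occurrences of one letter. We write
$\Pi_\omega=P_{i_k}\cdots P_{i_1}$, so that
$\Pi_{\omega\bar\omega}=\Pi_\omega^T\Pi_\omega$. The variable $N_t$ is Poisson
with mean $t$, and $x_+=\max(x,0)$. ``With high probability'' means with
probability tending to one as $n\to\infty$.

Section~\ref{sec2} contains the methods and their analysis. Section~\ref{sec3}
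evaluates the bounds and gives examples, and Section~\ref{sec4} concludes.

\section{Kaczmarz methods with arbitrary selection rules}\label{sec2}

Algorithm~\ref{alg} describes the methods considered. DREK is the extended version
with indices sampled in proportion to squared residual norms.

\begin{algorithm}[ht]
\caption{Plain and extended Kaczmarz methods for $AX=B$}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A,B,X^{(0)},k$; $Z=0$ (plain) or $Z=B$ (extended)
\Statex \textbf{Output:} $X^{(k)}$
\For{$l=1,\dots,k$}
\State Extended version only: choose a column $j$ by any rule and set
$Z\gets Z-A_{:,j}A_{:,j}^TZ/\|A_{:,j}\|_2^2$
\State Choose a row $i=i_l$ by any rule
\State $X^{(l)}=X^{(l-1)}+A_{i,:}^T(B_{i,:}-Z_{i,:}-A_{i,:}X^{(l-1)})/\|A_{i,:}\|_2^2$
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout, $A$ has independent standard Gaussian entries, so the $a_i$ are
independent and uniform on the unit sphere. We fix $t>0$ and let
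\[
n\to\infty,\qquad m/n\to\alpha\in(0,\infty),\qquad
k=\lfloor tn\rfloor,\qquad \kappa=(1-\alpha)_+ .
\]
Until Corollary~\ref{cor} we consider the plain version with $X^{(0)}=0$ and
assume that
\begin{equation}\label{eq:H}
B=A\tilde X,\qquad \tilde X\text{ is deterministic},\qquad \sr(\tilde X)\to\infty .
\end{equation}
By conditioning, this covers a standard Gaussian $\tilde X$ independent of $A$
whenever $p\to\infty$. A run that uses the rows $\omega=i_1\cdots i_k$ has relative
squared error
\[
\RSE(\omega)=\frac{\|X^{(k)}-X_*\|_F^2}{\|X_*\|_F^2}
=\frac{\|\Pi_\omega X_*\|_F^2}{\|X_*\|_F^2}.
\]
A bound that holds for all words simultaneously therefore holds for every rule.
For a fixed word, define
\[
F_\omega=\frac{\|\Pi_\omega\tilde X\|_F^2}{\|\tilde X\|_F^2},
\qquad \varphi(\omega)=\frac1n\E\tr\Pi_\omega .
\]
Rotation invariance makes $\E\,\Pi_\omega^T\Pi_\omega$ a multiple of $I$, so
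$\E F_\omega=\varphi(\omega\bar\omega)$.

We need six lemmas. The first two reduce the $m^k$ possible words to $e^{O(n)}$
words of bounded multiplicity.

\begin{lemma}\label{lem1}
Let $\omega=\omega_1\cdots\omega_J$, and let $S_b$ be the set of letters of
$\omega_b$. If $\|\Pi_{\omega_b}-P_{S_b}\|_2\le\eps<1$ for all $b$, then
\[
\|\Pi_\omega-P_{S_J}\cdots P_{S_1}\|_2\le\eps/\sqrt{1-\eps^2}.
\]
\end{lemma}
\begin{proof}
The matrix $D_b=\Pi_{\omega_b}-P_{S_b}$ satisfies $D_b=Q_{S_b}D_bQ_{S_b}$. Put
$L_b=P_{S_J}\cdots P_{S_{b+1}}$ and $R_b=\Pi_{\omega_1\cdots\omega_{b-1}}$. The
difference in the statement equals $\sum_bL_bD_bR_b$. For unit vectors $x,y$,
\[
\|Q_{S_b}L_b^Ty\|_2^2=\|L_b^Ty\|_2^2-\|L_{b-1}^Ty\|_2^2,\qquad
(1-\eps^2)\|Q_{S_b}R_bx\|_2^2\le\|R_bx\|_2^2-\|R_{b+1}x\|_2^2 .
\]
Both right-hand sides sum over $b$ to at most one. Apply the Cauchy--Schwarz
inequality to $\sum_by^TL_bD_bR_bx$.
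\end{proof}

\begin{lemma}\label{lem2}
Let $0<\eps<1$. There is an integer $J=J(\alpha,t,\eps)$ and, for large $n$, a map
$\omega\mapsto\hat\omega$ on words of length $k$, not depending on $A$, with the
following properties. It takes at most $2^{mJ}$ values, each of length between $1$
and $k$ and of multiplicity at most $J$. With high probability,
$\|\Pi_\omega-\Pi_{\hat\omega}\|_2\le\eps$ for all $\omega$.
\end{lemma}
\begin{proof}
For $s\le n$, the singular values of a standard Gaussian $s\times n$ matrix lie
within $\sqrt s+\tau$ of $\sqrt n$, except with probability $2e^{-\tau^2/2}$
\cite{DS}. Take $\tau^2=4s\ln(em/s)$ and sum over all sets of
$s\le\min(m,n)$ rows. The total failure probability is at most
$2\sum_s(em/s)^{-s}\to0$. The case $s=1$ controls the row norms. Hence there is
$K=K(\alpha)\ge1$ such that, with high probability, all Gram matrices
$G_S=(a_i^Ta_j)_{i,j\in S}$ with $|S|\le n$ satisfy
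\[
\|G_S-I\|_2\le\eta(|S|),\qquad \eta(s)=K(s/n)^{1/3}.
\]
We work on this event.

Let $S=S_1\cup S_2$ and $\eta=\eta(|S|)<1$. Write the matrix with columns
$a_i$, $i\in S$, as $OG_S^{1/2}$, where $O$ has orthonormal columns. For
$T\subseteq S$, let $Q_T^0$ project onto the span of the columns of $O$ indexed by
$T$. Since $\|G_S^{1/2}-I\|_2\le\eta$, we have $\|P_TQ_T^0\|_2\le\eta$. The
projectors $Q_T$ and $Q_T^0$ have equal rank, so $\|Q_T-Q_T^0\|_2\le\eta$. As
$(I-Q_{S_2}^0)(I-Q_{S_1}^0)=P_S$, it follows that
\begin{equation}\label{eq:angle}
\|P_{S_2}P_{S_1}-P_S\|_2\le2\eta .
\end{equation}

Let $\eps_j$ be the maximum of $\|\Pi_w-P_{S}\|_2$ over words $w$ of length at most
$2^j$, where $S$ is the set of letters of $w$. We claim that
$\eps_j\le20\eta(2^j)$ as long as $20\eta(2^j)\le1/3$. Indeed $\eps_0=0$. Halving a
word and using Lemma~\ref{lem1} and \eqref{eq:angle} gives, by induction,
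\[
\eps_j\le\frac{\eps_{j-1}}{\sqrt{1-\eps_{j-1}^2}}+2\eta(2^j)
\le\Big(20\cdot2^{-1/3}\sqrt{9/8}+2\Big)\eta(2^j)\le20\eta(2^j).
\]

Choose $\delta>0$ with $20K\delta^{1/3}\le\eps/3$, and let $2^j$ be the largest
power of two not exceeding $\delta n$. Cut $\omega$ into $J=\lceil2t/\delta\rceil$
pieces, possibly empty, of length at most $2^j$. Obtain $\hat\omega$ by replacing
each piece with its distinct letters in increasing order. Then $\hat\omega$ is
determined by $J$ subsets of $\{1,\dots,m\}$. By Lemma~\ref{lem1}, both
$\Pi_\omega$ and $\Pi_{\hat\omega}$ are within $\eps/2$ of
$P_{S_J}\cdots P_{S_1}$.
\end{proof}

\begin{lemma}\label{lem3}
If $\omega$ has multiplicity at most $c$ and $n\ge3$, then
\[
\Pr\big(|F_\omega-\varphi(\omega\bar\omega)|>\eps\big)
\le2\exp\Big(-\frac{(n-2)\sr(\tilde X)\eps^2}{32c}\Big),\qquad
\E\Big|\frac{\tr\Pi_\omega}n-\varphi(\omega)\Big|=O\Big(\frac{\sqrt c}n\Big).
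\]
\end{lemma}
\begin{proof}
Take a second family of unit vectors $a_i'=a_i+d_i$, with product $\Pi_\omega'$.
Let $R_l$ be the product of the first $l-1$ unprimed projections, and $L_l'$ the
product of the primed projections after position $l$. Telescoping gives
\[
\Pi_\omega-\Pi_\omega'=\sum_l(L_l'a_{i_l}')(R_l^Td_{i_l})^T
+\sum_l(L_l'd_{i_l})(R_l^Ta_{i_l})^T .
\]
We have $\sum_l(a_{i_l}^TR_lx)^2=\|x\|_2^2-\|\Pi_\omega x\|_2^2$, so the matrix with
columns $R_l^Ta_{i_l}$ has spectral norm at most one. The same holds for the
columns $L_l'a_{i_l}'$. Thus
\[
\|\Pi_\omega-\Pi_\omega'\|_F\le2\Big(\sum_l\|d_{i_l}\|_2^2\Big)^{1/2}
\le2\sqrt c\,\Big(\sum_i\|d_i\|_2^2\Big)^{1/2}.
\]
As functions of $(a_1,\dots,a_m)$, the quantities $F_\omega$ and
$n^{-1}\tr\Pi_\omega$ therefore have Lipschitz constants at most
$4(c/\sr(\tilde X))^{1/2}$ and $2(c/n)^{1/2}$. A product of unit spheres of $\R^n$
has Ricci curvature $n-2$. So an $L$-Lipschitz function on it deviates from its
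mean by more than $\eps$ with probability at most $2e^{-(n-2)\eps^2/(2L^2)}$
\cite{Led}. Both claims follow.
\end{proof}

We next introduce the random stack. A \emph{stack} $\sigma$ is a finite sequence
of letters in which adjacent letters differ. On reading a letter $i$ together with
an input bit $b$, the stack is updated in two stages:
\begin{enumerate}
\item if its top letter is $i$, that letter is removed;
\item if $b=1$, the letter $i$ is then placed on top.
\end{enumerate}
The output bit $b'$ is $1$ if a removal took place and $0$ otherwise. After the
first stage the top letter is not $i$. Hence, for each $i$, the map
$(\sigma,b)\mapsto(\sigma',b')$ is an involution, and
$|\sigma|+b=|\sigma'|+b'$.

Let the input bits be independent with $\Pr(b=1)=q:=1/n$. Define $\psi(\omega)$ as
the probability that an initially empty stack is empty after reading $\omega$.

\begin{lemma}\label{lem4}
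For each fixed $c$, we have $|\varphi(\omega)-\psi(\omega)|=O(n^{-1/2})$ uniformly
over words of multiplicity at most $c$.
\end{lemma}
\begin{proof}
We show that $\varphi$ and $\psi$ change in the same way when a letter is deleted.
Write $\omega=w_0\,i\,w_1\,i\cdots i\,w_d$, where $1\le d\le c$ and no $w_l$
contains $i$. Put $\omega'=w_0\cdots w_d$. For $1\le l\le r\le d$, put
\[
w^{\rm in}_{l,r}=w_l\cdots w_{r-1},\qquad
w^{\rm out}_{l,r}=w_0\cdots w_{l-1}w_r\cdots w_d .
\]
For a function $f$ on words, define
\[
\mathcal Df=\sum_{j=1}^d(-1)^j\sum_{1\le l_1<\dots<l_j\le d}
f(w^{\rm out}_{l_1,l_j})\prod_{\nu=1}^{j-1}f(w^{\rm in}_{l_\nu,l_{\nu+1}}).
\]

Expand each factor $P_i=I-a_ia_i^T$ in $\tr\Pi_\omega$. The term that takes
$-a_ia_i^T$ at the occurrences $l_1,\dots,l_j$ is $(-1)^j$ times a product of $j$
forms $a_i^TMa_i$. The matrices $M$ are the products for the words
$w^{\rm in}_{l_\nu,l_{\nu+1}}$ and for a cyclic shift of $w^{\rm out}_{l_1,l_j}$.
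Each is a contraction independent of $a_i$. Given $M$, the form has mean $\tr M/n$
and variance at most $2/n$. By Lemma~\ref{lem3}, it is within $O(n^{-1/2})$ in
$L^1$ of the corresponding value of $\varphi$. All factors are bounded by one, so
\begin{equation}\label{eq:rec1}
\varphi(\omega)=\varphi(\omega')+n^{-1}\mathcal D\varphi+O(n^{-3/2}).
\end{equation}

For the stack, condition on the $d$ bits attached to $i$. With probability
$1-dq+O(q^2)$ they all vanish, and the stack then ends empty with probability
$\psi(\omega')$. With probability $q+O(q^2)$ only the $l$th bit is one. In that
case the part of the stack below this copy of $i$ is frozen, and the part above it
evolves as an initially empty stack. The copy is removed at the first later
occurrence of $i$ at which the upper part is empty. Let $H_{lr}$ be the probability
that this is occurrence $r$. The frozen part then resumes. The remaining cases have
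probability $O(q^2)$, so
\[
\psi(\omega)=(1-dq)\psi(\omega')+q\sum_{l<r}H_{lr}\psi(w^{\rm out}_{l,r})+O(q^2).
\]
Set $W_{lr}=\psi(w^{\rm in}_{l,r})$ for $l<r$, and regard $H$ and $W$ as strictly
upper triangular matrices. Splitting at the first occurrence at which the upper
part is empty gives $W=H+HW$. Thus $H=W-W^2+W^3-\cdots$, and
\begin{equation}\label{eq:rec2}
\psi(\omega)=\psi(\omega')+n^{-1}\mathcal D\psi+O(n^{-2}).
\end{equation}

Let $\Delta_s$ be the maximum of $|\varphi-\psi|$ over words of multiplicity at most
$c$ with at most $s$ distinct letters. Then $\Delta_0=0$. By \eqref{eq:rec1} and
\eqref{eq:rec2}, $\Delta_s\le(1+c2^c/n)\Delta_{s-1}+O(n^{-3/2})$, with a constant
depending only on $c$. Since $m=O(n)$, we get $\Delta_m=O(n^{-1/2})$.
\end{proof}

The next lemma is the source of all our lower bounds.

\begin{lemma}[Ballot inequality for arbitrary words]\label{lem5}
Let $w$ be any word of length $K$ in $m$ letters, and let
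$N\sim{\rm Binomial}(K,q)$. Then
\[
\psi(w)\ge\E\Big(1-\frac{mN}{K-N+1}\Big)_+
\qquad\text{and}\qquad \psi(w\bar w)\ge(1-q)^{K}.
\]
\end{lemma}
\begin{proof}
Consider pairs $(\sigma,b)$ of an initial stack and an input $b\in\{0,1\}^K$, and
let $|b|$ be the number of ones. Reading $w$ maps such a pair to the final stack and
the output bits. This map is a composition of involutions, hence a bijection, and
it preserves $|\sigma|+|b|$. Let $\mathcal E_j$ be the set of pairs with
$|\sigma|+|b|=j$ whose final stack is empty. Counting outputs gives
$|\mathcal E_j|=\binom Kj$.

Suppose that $(\sigma,b)\in\mathcal E_j$ and $\sigma$ is not empty. Delete the bottom
letter of $\sigma$ and keep $b$. The two runs differ only by that letter until it is
removed, and they coincide afterwards. So the new pair lies in $\mathcal E_{j-1}$.
This map is at most $m$-to-one. Therefore at least
\[
\binom Kj-m\binom K{j-1}=\binom Kj\Big(1-\frac{mj}{K-j+1}\Big)
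\]
pairs in $\mathcal E_j$ have an empty initial stack. Take positive parts, multiply
by $q^j(1-q)^{K-j}$ and sum over $j$. This proves the first bound.

After reading $w$ from the empty stack, the stack listed from top to bottom is a
subsequence of $\bar w$. If the next $K$ input bits vanish, reading $\bar w$ removes
all of it. This proves the second bound.
\end{proof}

For the cyclic order the stack can be solved exactly. Let $U$ be the measure on
$[0,\infty)$, and $h_t$ the function, given by
\[
\int f\,dU=f(0)+\sum_{d\ge1}\int_{[0,\alpha]^d}f(x_1+\dots+x_d)\,dx,\qquad
h_t(v)=\E\Big[\Big(1-\frac{\alpha N_t}t\Big)\mathbf 1_{\{\alpha N_t\le t-v\}}\Big].
\]

\begin{lemma}\label{lem6}
Let $\omega=1\,2\cdots m\,1\,2\cdots$ be the cyclic word of length $k$. Then
$\psi(\omega\bar\omega)\to\int h_t^2\,dU$. Moreover $\int h_t\,dU=1$.
\end{lemma}
\begin{proof}
Let $g(\sigma)$ be the probability that the stack $\sigma$ is empty after reading
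$\bar\omega$. The involutions match the runs of $\omega$ from the empty stack to
$\sigma$ with the runs of $\bar\omega$ from $\sigma$ to the empty stack. The former
have $|\sigma|$ more input ones than the latter. Since $q/(1-q)=1/(n-1)$, reading
$\omega$ produces $\sigma$ with probability $(n-1)^{-|\sigma|}g(\sigma)$. Hence
\begin{equation}\label{eq:rev}
\sum_\sigma(n-1)^{-|\sigma|}g(\sigma)=1,\qquad
\sum_\sigma(n-1)^{-|\sigma|}g(\sigma)^2=\psi(\omega\bar\omega).
\end{equation}

Extend $\bar\omega$ periodically and read it starting from $\sigma$. Let $V_l$ be
the number of steps after step $l$ that would be needed to empty the stack if all
later bits were zero. With no further insertions, a newly inserted letter is removed
exactly one period later. So $V_l=(V_{l-1}-1)_++mb_l$. With $N=|b|$, it follows that
$V_k=0$ if and only if
\[
V_0+mN\le k\qquad\text{and}\qquad m(b_k+\dots+b_{k-r+1})<r\quad(1\le r\le k).
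\]
The ballot theorem \cite{Tak} states that, for $k$ exchangeable nonnegative integer
variables with total $s$, the $r$th partial sum is less than $r$ for every $r$ with
probability $(1-s/k)_+$. Therefore
\[
g(\sigma)=\E\big[(1-mN/k)\mathbf 1_{\{mN\le k-V_0\}}\big],\qquad
N\sim{\rm Binomial}(k,1/n).
\]
This tends to $h_t(0)$ for the empty stack. It tends to $h_t(v)$ when $V_0/n\to v$,
except for finitely many $v$.

Stacks of depth $d\ge1$ correspond bijectively to their successive waiting times
$x_1\in\{1,\dots,m\}$ and $x_2,\dots,x_d\in\{1,\dots,m-1\}$, and
$V_0=x_1+\dots+x_d$. So the depth-$d$ parts of \eqref{eq:rev} converge, as Riemann
sums, to the $d$th terms of $\int h_t\,dU$ and $\int h_t^2\,dU$. Only tuples with
$V_0\le k$ contribute. These parts are thus at most
$\binom kd(n-1)^{-d}\le(2t)^d/d!$, and dominated convergence finishes the proof.
\end{proof}

We can now state the main results. Define
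\[
L_\alpha(t)=\frac{\max\big\{e^{-t},\,\E(1-\frac{\alpha N_{2t}}{2t})_+\big\}-\kappa}{1-\kappa},
\qquad
C_\alpha(t)=\frac{\int h_t^2\,dU-\kappa}{1-\kappa}.
\]

\begin{theorem}\label{thm1}
Assume \eqref{eq:H}. For every $\eps>0$, the following hold with high probability.
\begin{enumerate}
\item[(i)] All words $\omega$ of length $k$ satisfy
\[
\Big|\RSE(\omega)-\frac{\varphi(\omega\bar\omega)-\kappa}{1-\kappa}\Big|\le\eps .
\]
In particular, a word minimizing $\varphi(\omega\bar\omega)$, which depends only on
$m,n,k$, has error within $2\eps$ of the best word in hindsight.
\item[(ii)] All words $\omega$ of length $k$ satisfy $\RSE(\omega)\ge L_\alpha(t)-\eps$.
\item[(iii)] The cyclic word of length $k$ satisfies
$|\RSE(\omega)-C_\alpha(t)|\le\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every $P_i$ fixes the null space of $A$ and preserves its orthogonal complement.
Hence
\[
\|\Pi_\omega\tilde X\|_F^2=\|\Pi_\omega X_*\|_F^2+\|\tilde X-X_*\|_F^2 .
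\]
The null space is uniformly distributed and has dimension $(n-m)_+$. The squared
norm of the projection of a fixed unit vector onto it has mean $(1-m/n)_+$ and
variance $O(1/n)$. Applying this to each column gives
$\|\tilde X-X_*\|_F^2/\|\tilde X\|_F^2\to\kappa$ in probability. Thus
\begin{equation}\label{eq:rse}
\max_{|\omega|=k}\Big|\RSE(\omega)-\frac{F_\omega-\kappa}{1-\kappa}\Big|\to0
\quad\text{in probability}.
\end{equation}

Fix $0<\eps'<1$ and take the map of Lemma~\ref{lem2} for $\eps'$. With high
probability, $|F_\omega-F_{\hat\omega}|\le2\eps'$ for all $\omega$. As $0\le F\le1$,
also $|\E F_\omega-\E F_{\hat\omega}|\le2\eps'+o(1)$ uniformly. By
Lemma~\ref{lem3},
\[
\Pr\Big(\max_\omega|F_{\hat\omega}-\E F_{\hat\omega}|>\eps'\Big)
\le2^{mJ+1}\exp\Big(-\frac{(n-2)\sr(\tilde X)\eps'^2}{32J}\Big)\to0 .
\]
So $\max_\omega|F_\omega-\E F_\omega|\le5\eps'+o(1)$ with high probability. Since
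$\eps'$ is arbitrary, (i) follows from \eqref{eq:rse}.

For $w=\hat\omega$, the word $w\bar w$ has multiplicity at most $2J$. By
Lemma~\ref{lem4}, with high probability and uniformly in $\omega$,
\[
F_\omega\ge\psi(w\bar w)-3\eps'-o(1).
\]
Reading a letter twice in succession has the same effect on the law of the stack as
reading it once. We may therefore pad $w$ to length $k$ by repeating its last
letter, without changing $\psi(w\bar w)$. Lemma~\ref{lem5} now gives
\[
\psi(w\bar w)\ge\max\Big\{\Big(1-\frac1n\Big)^k,\
\E\Big(1-\frac{mN}{2k-N+1}\Big)_+\Big\},\qquad N\sim{\rm Binomial}(2k,1/n).
\]
The right-hand side does not depend on $\omega$ and converges to
$\kappa+(1-\kappa)L_\alpha(t)$. This proves (ii).

The cyclic word has bounded multiplicity, so (iii) follows from (i) and
Lemmas~\ref{lem4} and~\ref{lem6}.
\end{proof}

It remains to compare the two curves. For $\alpha\ne1$, let $u$ be the positive root
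of $u=e^{-\alpha(1-u)}$ other than $1$, and put
\[
\gamma(\alpha)=(1-\sqrt u)^2,\qquad
\Lambda_0(\alpha)=\frac{2(\alpha-1-\ln\alpha)}\alpha,\qquad
\Lambda(\alpha)=\begin{cases}\Lambda_0(\alpha),&\alpha<1,\\
\min\{1,\Lambda_0(\alpha)\},&\alpha>1.\end{cases}
\]

\begin{theorem}\label{thm2}
As $t\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $\alpha=1$, then $L_1(t)\sim C_1(t)\sim1/(2\sqrt{\pi t})$.
\item[(ii)] If $\alpha\ne1$, then
$e^{-\Lambda(\alpha)t-o(t)}\le L_\alpha(t)\le C_\alpha(t)\le e^{-\gamma(\alpha)t+o(t)}$.
\end{enumerate}
Moreover, for $\alpha\ne1$ the ratio $\Lambda(\alpha)/\gamma(\alpha)$ is less than
$1.02$ if $1/2\le\alpha\le2$, and less than $1.16$ if $\alpha\ge0.03$. It tends to
$1$ as $\alpha\to1$ and as $\alpha\to\infty$.
\end{theorem}
\begin{proof}
(i) Let $\pi_j(t)=\Pr(N_t=j)$. Since $j\pi_j(t)/t=\pi_{j-1}(t)$, the expectations
telescope:
\[
\E\Big(1-\frac{N_{2t}}{2t}\Big)_+=\pi_{\lfloor2t\rfloor}(2t)\sim\frac1{2\sqrt{\pi t}},
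\qquad h_t(v)=\pi_{\lfloor t-v\rfloor}(t)\quad(0\le v\le t).
\]
The first formula gives the claim for $L_1$. The second gives
\[
C_1(t)=\sum_{0\le j\le t}\pi_j(t)^2\,U\big((t-j-1,t-j]\big).
\]
Here $U$ is the renewal measure of the uniform law on $[0,1]$. By Blackwell's
renewal theorem, $U((x-1,x])$ is bounded and tends to $2$. By the local central limit
theorem, $\max_j\pi_j(t)^2=O(1/t)$ and
$\sum_{j\le t}\pi_j(t)^2\sim1/(4\sqrt{\pi t})$. This gives the claim for $C_1$.

(ii) The quantity $\E(1-\alpha N_{2t}/(2t))_+-\kappa$ equals
$\E(1-\alpha N_{2t}/(2t))_+$ if $\alpha>1$, and $\E(\alpha N_{2t}/(2t)-1)_+$ if
$\alpha<1$. In either case it is at least $\alpha\pi_j(2t)/(2t)$ for an integer $j$
with $1\le|j-2t/\alpha|\le2$. By Stirling's formula this is
$e^{-\Lambda_0t+O(\ln t)}$. Together with $L_\alpha(t)\ge e^{-t}$ for $\alpha>1$, this
proves the first inequality. The second follows from Theorem~\ref{thm1}.

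For the third, we use
\[
(1-\kappa)C_\alpha(t)=\int(h_t-\kappa)^2\,dU .
\]
This is immediate if $\alpha>1$. If $\alpha<1$, it holds because $\int h_t\,dU=1$ and
$U$ has total mass $1/\kappa$. For $\alpha>1$ we have
$|h_t(v)|\le\Pr(\alpha N_t\le t-v)$. For $\alpha<1$ we have
\[
h_t(v)-\kappa=\alpha\Pr\big(\alpha(N_t+1)>t-v\big)-\Pr(\alpha N_t>t-v),
\]
whose modulus is at most $\Pr(\alpha(N_t+1)>t-v)$. So for every $\theta$ with the
sign of $\alpha-1$, Chernoff's inequality gives
\[
|h_t(v)-\kappa|\le e^{|\theta|\alpha}\,e^{-\theta v}
\exp\big(t(\theta-1+e^{-\theta\alpha})\big).
\]
The integral $\int e^{-2\theta v}\,dU(v)$ is a geometric series with ratio
$\int_0^\alpha e^{-2\theta x}\,dx$. This ratio decreases in $\theta$. It equals one at
$\theta_*=(1-u)/2$, which has the sign of $\alpha-1$. Letting
$\theta\downarrow\theta_*$, we obtain
\[
\limsup_{t\to\infty}\frac{\ln C_\alpha(t)}t
\le2(\theta_*-1+\sqrt u)=-(1-\sqrt u)^2 .
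\]

To compare the exponents, write $u=e^{-2y}$ and $\ell=\ln(\sinh y/y)$. Then
$\alpha=ye^y/\sinh y$, which increases with $y$. Substitution gives
$\alpha\gamma=2y\tanh(y/2)$ and
\[
\frac{\Lambda_0}\gamma=1+\frac{f(y)}{y\tanh(y/2)},\qquad f(y)=e^{-\ell}-1+\ell .
\]
The function $\ell$ is even and convex, and $0\le\ell\le y^2/6$. Hence $f$ is even
and convex, $f(y)/y$ increases for $y>0$, and $f(y)\le y^4/72$. In particular,
\[
\Lambda_0/\gamma-1\le|y|^3/\big(72\tanh(|y|/2)\big).
\]
This bound increases with $|y|$ and tends to zero with $y$. It is below $0.019$ for
$|y|\le0.8$, which covers $1/2\le\alpha\le2$. It is below $0.15$ for $|y|\le2$. On the
ranges $2\le|y|\le2.5$ and $2.5\le|y|\le2.65$, the quantity $\Lambda_0/\gamma-1$ is at
most
\[
\frac{f(2.5)}{2.5\tanh1}<0.157\qquad\text{and}\qquad
\frac{f(2.65)}{2.65\tanh1.25}<0.158,
\]
respectively. For $y\ge2.65$ we have $\Lambda/\gamma\le(1-e^{-y})^{-2}<1.16$, and this
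bound tends to one as $y\to\infty$. Finally, $\alpha\ge0.03$ implies $y>-2.65$, and
$\Lambda\ge\gamma$ by (ii).
\end{proof}

The lower bound carries over to extended methods, and so to DREK.

\begin{corollary}\label{cor}
Run the extended version of Algorithm~\ref{alg} for $k$ steps, and let $\eps>0$. Each
of the following holds with high probability, simultaneously for all choices of rows
and columns.
\begin{enumerate}
\item[(i)] If $B$ is deterministic and $\sr(B)\to\infty$, then the final $Z$ satisfies
\[
\|Z-(I-AA^+)B\|_F^2\ge\big(L_{1/\alpha}(t/\alpha)-\eps\big)\|AA^+B\|_F^2 .
\]
\item[(ii)] Let $B$ be arbitrary and $p/\ln n\to\infty$. If $X^{(0)}=A^+AG$, where $G$
is standard Gaussian and independent of $(A,B)$, then
\[
\|X^{(k)}-A^+B\|_F^2\ge\big(L_\alpha(t)-\eps\big)\|X^{(0)}\|_F^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The matrices $B-Z$ are the plain Kaczmarz iterates for $A^TY=A^TB$, started at
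zero. Apply Theorem~\ref{thm1}(ii) to $A^T$, using $k/m\to t/\alpha$, the monotonicity
of the error and the continuity of $L_{1/\alpha}$.

(ii) Fix $A$, $B$ and both index sequences. Then $X^{(k)}-A^+B=MG+Y$, where
$M=\Pi_\omega A^+A$ is a contraction and $Y$ does not depend on $G$. The function
$\|MG+Y\|_F$ is $1$-Lipschitz in $G$. Its second moment is at least $p\|M\|_F^2$ and
its variance is at most one. By Gaussian concentration,
\[
\|MG+Y\|_F\ge\sqrt p\,\|M\|_F-1-\eps'\sqrt{np}
\]
for all index sequences, except with probability $(mn)^ke^{-\eps'^2np/2}\to0$.
Theorem~\ref{thm1}(ii) with $\tilde X=I$ gives
$\|M\|_F^2\ge(L_\alpha(t)-\eps')\min(m,n)$ for all $\omega$. Also
$\|X^{(0)}\|_F^2/(p\min(m,n))\to1$ in probability. Take $\eps'$ small.
\end{proof}

\section{Numerical values and examples}\label{sec3}

The numbers in this section are evaluations of the formulas above. They do not come
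from simulations.

\begin{example}[Rectangular matrices]
Table~\ref{tab} lists exponents per $n$ steps. Its first row is the limit
$(1-\alpha^{-1/2})^2$ of $n\lambda_{\min}(A^TA)/\|A\|_F^2$, where $\lambda_{\min}$ is
the least nonzero eigenvalue. This quantity governs the guarantees in \cite{SV,Bao}.
The first four aspect ratios occur in the tests of \cite{Bao}. For them, the room left
for any rule above the cyclic order is less than one percent.
\end{example}

\begin{table}[ht]
\centering
\caption{Convergence exponents for Gaussian matrix equations}\label{tab}
\begin{tabular}{lccccccc}
\toprule
$\alpha$&$3/5$&$5/4$&$4/3$&$5/3$&$2$&$5$&$10$\\
\midrule
Strohmer--Vershynin guarantee&0.0847&0.0111&0.0179&0.0508&0.0858&0.3056&0.4675\\
Cyclic order, at least $\gamma$&0.3672&0.0429&0.0683&0.1854&0.3017&0.8399&0.9866\\
Any rule, at most $\Lambda$&0.3694&0.0430&0.0685&0.1870&0.3069&0.9562&1.0000\\
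\bottomrule
\end{tabular}
\end{table}

\begin{example}[Square matrices]
Let $m=n$, and let $n\to\infty$ and then $\eps\to0$. By Theorems~\ref{thm1}
and~\ref{thm2}, the best rule and the cyclic order both need
$(1+o(1))\,n/(4\pi\eps^2)$ steps to reach $\RSE\le\eps$. For independent uniform
sampling, $\E[\Pi_\omega\mid A]=(I-n^{-1}\sum_ia_ia_i^T)^k$. Jensen's inequality and
the Marchenko--Pastur law then give
\[
\liminf_{n\to\infty}\E\RSE\ge
\frac1{2\pi}\int_0^4e^{-2t\lambda}\sqrt{\frac{4-\lambda}\lambda}\,d\lambda
\sim\frac1{\sqrt{2\pi t}} .
\]
Uniform sampling thus needs asymptotically at least twice as many steps. In this
regime a saving of a factor two is available without computing any residual.
\end{example}

\begin{example}[A bounded number of right-hand sides]
The condition $\sr(\tilde X)\to\infty$ cannot be dropped. Fix $p$ and an integer
$\beta$, and let $\alpha>\max(1,\beta t)$. At each step inspect $\beta$ rows not seen
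before, and use the one with the largest normalized residual. The leading singular
direction of the error carries at least a fraction $1/p$ of its squared norm. So each
step multiplies the expected squared error by at most $1-(\mu_\beta+o(1))/(pn)$, where
$\mu_\beta$ is the expected maximum of $\beta$ independent $\chi_1^2$ variables. Hence
$\limsup_n\E\RSE\le e^{-t\mu_\beta/p}$. For large $\beta$ this is below
$e^{-t}\le L_\alpha(t)$.
\end{example}

\section{Conclusion}\label{sec4}

For large Gaussian matrix equations with many right-hand sides, residual-based,
greedy and all other selection rules perform asymptotically no better than a fixed
schedule. The cyclic order is asymptotically optimal for square matrices. For all other
aspect ratios $\alpha\ge0.03$, its exponent is within a factor $1.16$ of the best
possible one.

These results take $n\to\infty$ at a fixed number of sweeps. They do not describe a
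small system solved to high accuracy, as in the tests of \cite{Bao}, where the error
can become nearly of rank one and selection can help. They also do not cover momentum
or over-relaxation, or the primal iterate of an extended method started at zero. The
exact optimal exponent for $\alpha\ne1$ remains open; it lies between $\gamma(\alpha)$
and $\Lambda(\alpha)$.

\end{document}
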